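# Concave Inverse Inertia and the Global Solvability of Immersion and Invariance for Cart-Driven Balancing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orbital stabilization by Immersion and Invariance requires solving a partial differential equation and then making the resulting manifold attractive with bounded trajectories. We treat both steps for frictionless systems with $n$ passive coordinates carried by an $n$-dimensional cart, assuming a potential with negative definite Hessian and a barrier condition at the boundary of the upright region. The immersion equation is solvable for every undamped target and every prescribed cart output *if and only if* the inverse inertia matrix is concave in centre-of-mass coordinates. Under this condition, every undamped target on the passive phase space that meets a necessary zero-mean condition can be imposed by smooth static feedback, and every upright initial state converges exponentially to a single target trajectory. For symmetric systems with $n=1$, the same holds with the cart as a harmonic oscillator of any frequency. For any $n$, every cart reference that has bounded acceleration and is known in advance can be tracked from every upright state by time-varying feedback. The class includes the planar and spherical inverted pendula.

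## 1 Introduction

An Immersion and Invariance (I&I) design [2] has three steps. One chooses a target system, maps it into the plant by solving the Francis–Byrnes–Isidori (FBI) equation, and makes the image attractive without losing boundedness. Ortega, Yi, Romero and Astolfi [1] used targets with a family of periodic orbits to generate oscillations in this way.

Their paper leaves the last two steps to be handled case by case. It points out that prescribing the motion of even some coordinates is hard [1, Remark 2], identifies attractivity as the main difficulty [1, Remark 4], and asks for a systematic procedure for a structured class of plants. In its cart-pendulum designs the target is not free: it is whatever dynamics a chosen constraint produces. The same is true of virtual holonomic constraints [4, 5]. A constructive I&I design for a class of systems with one passive coordinate is given in [3].

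We ask when the target and the motion it generates can be chosen freely, at all amplitudes and frequencies. For cart-driven balancing systems the answer is one pointwise condition, concavity of the inverse inertia matrix.

- The condition is necessary and sufficient for the FBI equation to be solvable for all undamped targets and all cart outputs (Proposition 1).
- It yields a smooth static feedback that is global in the upright region, for every undamped target on the passive phase space for which the FBI equation is solvable (Proposition 2).
- For symmetric systems with one passive coordinate, it yields such a feedback with the cart, a non-minimum phase output, as an exact harmonic oscillator (Proposition 3).
- It yields global tracking, by time-varying feedback, of any known cart reference with bounded acceleration (Proposition 4).

The classical theories of the FBI equation [6] and of stable inversion [7] are local. Exact tracking for the spherical pendulum is studied in [8, 9]. The nonlocal designs of [19, 20] start from a given feasible state trajectory. The existence of a non-falling motion for a given cart motion is Whitney's problem, treated in [10–13]. Uniqueness for the planar pendulum appears in [14]. Parasyuk [15] gives a sufficient condition for uniqueness under quasiperiodic forcing on a manifold. It can be verified for the spherical pendulum using the logarithm of the height, a device familiar from harmonic maps [16].

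We therefore do not claim existence or uniqueness for the pendulum as new. To our knowledge, the necessary and sufficient condition and the feedback results at this level of generality are new. Our proofs borrow the variational barrier argument of [12], the monotonicity of concave–convex Hamiltonian systems [17], and nested saturations [18].

Section 2 contains the formulation and the results, Section 3 the examples, and Section 4 the conclusions. Three lemmas are proved in the appendices.

**Notation.** Mappings are smooth unless stated otherwise. Subscripts on $L$ denote partial derivatives, and $\mathcal L_\alpha$ is the derivative along the vector field $\alpha$. For $a\in\mathbb R^n$ we put $\langle a\rangle:=\sqrt{1+|a|^2}$ and $\sigma(a):=a/\langle a\rangle$. Constants in exponential convergence may depend on the initial state.

## 2 Problem Formulation and Main Results

Consider a mechanical system with passive coordinates $q\in\Omega\subset\mathbb R^n$, actuated coordinates $x\in\mathbb R^n$, and Lagrangian

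$$
L(q,\dot q)+\dot q^\top\dot x+\tfrac12\dot x^\top M_a\dot x,\qquad L(q,v):=\tfrac12v^\top M(q)v-V(q),
$$

where $M(q)>0$ and $M_a$ is constant. For a mechanism on a cart, $q$ is proportional to the horizontal offset of its centre of mass. Partial feedback linearization gives

$$
L_q(q,\dot q)-\frac{d}{dt}L_v(q,\dot q)=u,\qquad \ddot x=u. \tag{1}
$$

With $P:=\dot x+M(q)\dot q$, the state $X=(q,v,x,P)\in\mathcal X:=\Omega\times\mathbb R^{3n}$ satisfies

$$
\dot q=v,\qquad \dot x=P-M(q)v,\qquad \dot P=L_q(q,v), \tag{2}
$$

and $\dot v$ can be assigned freely through $u$. We call the points of $\mathcal X$ *upright states* and write $A:=M^{-1}$. Two assumptions hold throughout.

**B1** (Balancing) $\Omega$ is open, bounded and convex, and $\nabla^2V<0$ on $\Omega$.

**B2** (Barrier) There is $\rho:\Omega\to[0,\infty)$ with compact sublevel sets and the following property. For each $U$ there is $\rho_U$ such that, along (1),

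$$
\rho\ge\rho_U,\quad \dot\rho=0,\quad |u|\le U\quad\Longrightarrow\quad\ddot\rho>0 .
$$

For $n=1$, B2 holds with $\rho=(V')^2$ whenever $|V'|\to\infty$ at both ends of $\Omega$.

A target $\dot\xi=\alpha(\xi)$ on a manifold $\Xi$, with complete flow $\varphi_t$, is *undamped* if there is a smooth $T:\Xi\to(0,\infty)$ with $\varphi_{T(\xi)}(\xi)=\xi$. Equilibria are allowed. The periods of a nonconstant orbit form a discrete set, so $T$ is constant along orbits.

The FBI equation for $\pi=(\pi_q,\pi_v,\pi_x,\pi_P):\Xi\to\mathcal X$ is

$$
\mathcal L_\alpha\pi_q=\pi_v,\qquad \mathcal L_\alpha\pi_x=\pi_P-M(\pi_q)\pi_v,\qquad \mathcal L_\alpha\pi_P=L_q(\pi_q,\pi_v). \tag{3}
$$

We wish to solve (3) with either the cart motion or the passive motion prescribed, and to make $\pi(\Xi)$ attract all of $\mathcal X$.

### 2.1 The immersion condition

A *response* to a continuous input $u:\mathbb R\to\mathbb R^n$ is a solution $q:\mathbb R\to\Omega$ of the first equation in (1), defined for all time.

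**Proposition 1.** Under B1 and B2, the following are equivalent.

1. $A$ is concave, that is, $q\mapsto p^\top A(q)p$ is concave for every $p\in\mathbb R^n$.
2. For every undamped target and every smooth $r:\Xi\to\mathbb R^n$, equation (3) has a smooth solution with $\pi_x=r$.
3. Every bounded continuous input has exactly one response.

When these hold, the solution in statement 2 is unique.

We need some standard variational notation. Along a curve $q$, let

$$
\mathcal Q(w):=\int D^2L(q,\dot q)[(w,\dot w)]^2\,dt,
$$

and let $\mathcal J$ be the linearization of $L_q-\frac d{dt}L_v$. The operator $\mathcal J$ is formally self-adjoint. We have $\mathcal Q(w)=\int w^\top\mathcal Jw\,dt$ for periodic variations of a periodic curve, and for variations vanishing at both ends of the interval.

A $T$-periodic response is *nondegenerate* if $\mathcal Jw=0$ has no nonzero $T$-periodic solution. By the implicit function theorem for the period map, such a response continues smoothly and locally uniquely when the input and its period vary smoothly.

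Differentiating $A=M^{-1}$ twice gives the basic identity

$$
D^2L(q,v)[(w,w')]^2=\tilde p^\top A\tilde p-\tfrac12p^\top D^2A[w,w]\,p-w^\top\nabla^2V\,w, \tag{4}
$$

where $p=Mv$ and $\tilde p=Mw'+DM[w]v$. Thus **if $A$ is concave, then $D^2L>0$**, and in particular $L_{qq}>0$.

The next two lemmas are proved in Appendices A and B.

**Lemma 1.** The map $\nabla V:\Omega\to\mathbb R^n$ is a diffeomorphism. Every continuous $T$-periodic input with $|u|\le U$ has a $T$-periodic response along which $\rho<\rho_U$ and $\mathcal Q\ge0$ on $T$-periodic variations.

We translate $q$ so that $\nabla V(0)=0$.

**Lemma 2.** Let $A$ be concave. For two solutions $q_1,q_2$ of (1) with inputs $u_1,u_2$, put $p_i=M(q_i)\dot q_i$ and let $\Delta$ denote the first minus the second. Then

$$
\frac d{dt}\big(\Delta q^\top\Delta p\big)\ge\tfrac12\Delta p^\top\big[A(q_1)+A(q_2)\big]\Delta p-\Delta q^\top\Delta(\nabla V)-\Delta q^\top\Delta u. \tag{5}
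$$

Every continuous input with $|u|\le U$ has exactly one response, and $(q,\dot q)$ stays in a compact subset of $\Omega\times\mathbb R^n$ that depends only on $U$.

*Proof of Proposition 1.* Suppose that $A$ is concave. Statement 3 is part of Lemma 2.

For statement 2, let $q_\xi$ be the response to $u_\xi(t):=(\mathcal L_\alpha^2r)(\varphi_t\xi)$. It is $T(\xi)$-periodic by Lemma 1. Define

$$
\pi_q(\xi)=q_\xi(0),\quad \pi_v(\xi)=\dot q_\xi(0),\quad \pi_x=r,\quad \pi_P=\mathcal L_\alpha r+M(\pi_q)\pi_v .
$$

Uniqueness of responses gives $\pi_q(\varphi_t\xi)=q_\xi(t)$, hence (3), and shows that there is no other solution. Since $D^2L>0$, each $q_\xi$ is nondegenerate. Its smooth continuation consists of responses and so coincides with the family $q_\xi$. Hence $\pi$ is smooth.

Now suppose that $A$ is not concave. We show that statements 2 and 3 both fail.

*Step 1: a curve with negative second variation.* Choose $q^0,w^0,p^0$ with $(p^0)^\top D^2A(q^0)[w^0,w^0]p^0>0$. Let $v^0=A(q^0)p^0$, and choose $w^1$ so that $\tilde p=0$ in (4). The Hessian of the kinetic energy at $(q^0,v^0)$ then takes a value $\vartheta<0$ on $(w^0,w^1)$.

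Take a smooth $\chi_0\not\equiv0$ supported in $(1,2)$, and on $[1,2]$ put

$$
\gamma(t)=q^0+\varepsilon v^0\sin(t/\varepsilon^2),\qquad w(t)=\chi_0(t)\big[w^0+\varepsilon w^1\sin(t/\varepsilon^2)\big].
$$

The kinetic energy is quadratic in the velocity, so along $\gamma$

$$
\mathcal Q(w)=\varepsilon^{-2}\Big[\frac\vartheta2\int\chi_0^2\,dt+o(1)\Big].
$$

Fix $\varepsilon$ so small that $\gamma$ lies in $\Omega$ and $\mathcal Q(w)<0$. Extend $\gamma$ to a smooth curve $[0,3]\to\Omega$ that vanishes near both endpoints.

*Step 2: a family of periodic cart motions.* Let $T=S+5$, with $S$ to be chosen. Let $\chi$ rise from $0$ to $1$ on $[3,4]$, equal $1$ on $[4,4+S]$, and return to $0$ on $[4+S,T]$. The two transitions are fixed smooth profiles, constant near their endpoints.

For $\lambda\in[0,1]$ and $b$ in a small closed ball about $0$, consider the $T$-periodic curve equal to $\lambda\gamma$ on $[0,3]$ and to $\chi b$ on $[3,T]$. Along it,

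$$
\int_0^TL_q\,dt=I(\lambda)+R(b)-S\nabla V(b),
$$

where $I$ and $R$ are smooth, independent of $S$, and vanish at zero. For large $S$, the map $b\mapsto(\nabla V)^{-1}\big([I(\lambda)+R(b)]/S\big)$ is a contraction of the ball, uniformly in $\lambda$. Its fixed point $b(\lambda)$ is smooth, with $b(0)=0$.

Call the resulting curve $q_\lambda$, and let $u_\lambda$ be the input obtained from it by (1). Then $u_\lambda$ has zero mean. Hence $u_\lambda=\ddot r_\lambda$ for a unique $T$-periodic $r_\lambda$ of zero mean. This family is smooth, with $q_0=0$ and $r_0=0$.

The second variation along $q_1$ takes a negative value. Lemma 1 therefore supplies a different response to $u_1$, and statement 3 fails.

*Step 3: a target with no solution.* The lowest periodic eigenvalue of $\mathcal J$ along $q_\lambda$ is continuous in $\lambda$, positive at $0$ and negative at $1$. Let $\lambda_*$ be its first zero, with eigenfunction $\psi$.

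On $[4,4+S]$ the curve is at rest, and there $\mathcal J$ acts on constants as the invertible matrix $-\nabla^2V$. So $\psi$ is not constant. With $\omega=2\pi/T$, there are therefore $j\ge1$ and $c\in\mathbb C^n$ such that

$$
\int_0^T\psi^\top\operatorname{Re}\big(ce^{ij\omega t}\big)\,dt\ne0. \tag{6}
$$

Take the undamped target $\dot\zeta=i\omega\zeta$, $\dot\tau=0$ on $\mathbb C\times\mathbb R$. Let $\kappa:[0,\infty)\to[0,1]$ be smooth, nondecreasing, onto, and zero near $0$. Define the smooth output

$$
r(\zeta,\tau)=r_{\kappa(a)}(t)+\tau\operatorname{Re}(c\zeta^j),\qquad \zeta=ae^{i\omega t},\ a\ge0 .
$$

Suppose that (3) has a $C^1$ solution with $\pi_x=r$. Then $q^{a,\tau}(t):=\pi_q(ae^{i\omega t},\tau)$ is a $T$-periodic response to

$$
u_{\kappa(a)}-\tau(j\omega)^2a^j\operatorname{Re}\big(ce^{ij\omega t}\big).
$$

The response $q^{0,0}$ is constant, hence zero. Let $a_*>0$ be the first point at which $\kappa=\lambda_*$. The set of $a\in[0,a_*)$ with $q^{a,0}=q_{\kappa(a)}$ contains $0$ and is relatively closed. It is also open, by nondegeneracy. By continuity, $q^{a_*,0}=q_{\lambda_*}$.

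Differentiating in $\tau$ at $(a_*,0)$ gives a periodic $w$ with $\mathcal Jw=-(j\omega)^2a_*^j\operatorname{Re}(ce^{ij\omega t})$. Pairing with $\psi$ contradicts (6). So statement 2 fails. $\square$

**Remark 1.** When $A$ is concave, $q_\xi$ is the unique periodic minimizer of the strictly convex functional $\int_0^{T(\xi)}(L-u_\xi^\top q)\,dt$. Solving the FBI equation thus amounts to one convex program per orbit.

### 2.2 Attractivity and boundedness

We now prescribe the passive motion. The target is

$$
\dot\xi_1=\xi_2,\qquad\dot\xi_2=f(\xi),\qquad \xi\in\Xi=\Omega\times\mathbb R^n. \tag{7}
$$

**Proposition 2.** Assume B1, B2, that $A$ is concave, and that (7) is undamped. Equation (3) has a smooth solution with $(\pi_q,\pi_v)=\xi$ if and only if

$$
\int_0^{T(\xi)}L_q(\varphi_t\xi)\,dt=0\quad\text{for all }\xi. \tag{8}
$$

For each such solution $\pi$ there is a smooth static feedback on $\mathcal X$ with the following properties.

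- Every curve $\pi(\varphi_t\xi)$ is a closed-loop trajectory.
- Every closed-loop trajectory exists for all $t\ge0$ and stays in a compact subset of $\mathcal X$.
- For every closed-loop trajectory there is $\xi_\infty$ such that $X(t)-\pi(\varphi_t\xi_\infty)\to0$ exponentially.

The idea is to displace the whole oscillation by a small, slowly varying offset $\eta$. Because $L_{qq}>0$, the offset accelerates the cart in a known direction. The amplitude of the oscillation is disturbed only by $\dot\eta$, which is much smaller than $\eta$.

For $z=(z_1,z_2)\in\mathbb R^{2n}$ and a gain $\delta>0$, define

$$
y:=\delta^2\frac{\sigma(z_1)}{\langle z_2\rangle},\qquad s:=z_2+y,\qquad \eta:=-\delta\sigma(s), \tag{9}
$$

and

$$
\beta:=\frac{\delta^2}{\langle z_1\rangle^{3}\langle z_2\rangle},\qquad W:=|s|+2|y|,\qquad N:=|\eta|+\beta|y|.
$$

The following estimate is proved in Appendix C.

**Lemma 3.** Let $z(t)$ and $\delta(t)$ be $C^1$ on $[t_0,t_1)$, where $t_1\le\infty$. Suppose that, for some $k(t)\ge1$, $\mu(t)\ge0$ and symmetric $K(t)$ with $k^{-1}I\le K\le kI$,

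$$
|\dot z_1-z_2|\le k(|\eta|+\mu),\quad |\dot z_2-K\eta|\le k(|\eta|^2+\mu),\quad |\dot\delta|\le\mu,\quad 0<\delta\le\frac1{32k^2}. \tag{10}
$$

(a) Almost everywhere,

$$
\dot W\le-\frac N{2k}+13k\mu,\qquad |\dot\eta|\le|\dot\delta|+k\delta(2N+5\mu).
$$

(b) If $k$, $1/\delta$ and $W$ are bounded and $N+\mu$ is integrable, then $z$ is bounded and $W\ge N\ge cW\ge c^2|z|$ for some $c>0$.

*Proof of Proposition 2.*

*Step 1: the FBI equation.* Integrating the last equation in (3) over a period gives (8). Conversely, if a function $h$ has zero mean on every orbit, then

$$
(\mathcal Ih)(\xi):=\frac1{T(\xi)}\int_0^{T(\xi)}t\,h(\varphi_t\xi)\,dt
$$

is smooth, and integration by parts gives $\mathcal L_\alpha\mathcal Ih=h$. Let $\pi_P$ be $\mathcal IL_q$ plus the orbit mean of $M(\xi_1)\xi_2-\mathcal IL_q$. Then $\pi_P-M\xi_2$ has zero mean, and $\pi_x:=\mathcal I(\pi_P-M\xi_2)$ completes a solution.

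*Step 2: the feedback.* The maps $\Theta_\theta(\xi):=\varphi_{\theta T(\xi)}(\xi)$ form the flow of $T\alpha$ and are $1$-periodic in $\theta$. Average a nonnegative proper function over this flow to obtain a first integral $E\ge0$. It is proper, because each of its sublevel sets lies in the union of the orbits through a compact set.

Put $K(\xi)=L_{qq}(\xi)>0$ and $d_0(\xi)=\frac12\operatorname{dist}(\xi_1,\partial\Omega)$. Choose a continuous $k(\xi)\ge1$ that bounds the norms of $K$, $K^{-1}$, $D\pi_x$, $D\pi_P$ and $\nabla E$, and such that, for $|\eta|\le d_0$,

$$
|L_q(\xi_1+\eta,\xi_2)-L_q(\xi)-K\eta|\le k|\eta|^2,\qquad |[M(\xi_1+\eta)-M(\xi_1)]\xi_2|\le k|\eta| .
$$

Let $\delta(\xi)=\int_{E(\xi)}^\infty\nu(l)\,dl$, with $\nu$ smooth and positive. Then $\delta$ is a first integral. Since $E$ is proper, $\nu$ can be chosen so small that

$$
\delta+|\nabla\delta|\le\min\Big\{d_0,\ \frac1{256k^3}\Big\}. \tag{11}
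$$

With $\eta(\xi,z)$ given by (9), introduce coordinates $(\xi,z)$ by

$$
q=\xi_1+\eta,\qquad v=\xi_2,\qquad x=\pi_x(\xi)+z_1,\qquad P=\pi_P(\xi)+z_2. \tag{12}
$$

To see that (12) is a diffeomorphism onto $\mathcal X$, fix $(v,x,P)$ and regard $\eta$ as a function of $\xi_1$. Its derivative has norm at most $|\nabla\delta|+5k\delta<\frac12$. As $\Omega$ is convex, $\xi_1\mapsto\xi_1+\eta$ is an injective local diffeomorphism. Since $|\eta|\le d_0$ and $\Omega$ is bounded, it maps $\Omega$ properly into itself, and so is onto.

The feedback is the value of $u$ for which $\dot v=f(\xi)$, with $\xi$ computed from (12). It is smooth and static. By (2) and (3), the closed loop satisfies

$$
\begin{aligned}
\dot\xi&=\alpha(\xi)-(\dot\eta,0),\\
\dot z_1&=z_2-[M(\xi_1+\eta)-M(\xi_1)]\xi_2+\partial_{\xi_1}\pi_x\,\dot\eta,\\
\dot z_2&=L_q(\xi_1+\eta,\xi_2)-L_q(\xi)+\partial_{\xi_1}\pi_P\,\dot\eta .
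\end{aligned} \tag{13}
$$

On $\pi(\Xi)$ we have $z=0$ and $\eta=0$, so the curves $\pi(\varphi_t\xi)$ are closed-loop trajectories.

*Step 3: boundedness and attractivity.* Consider a trajectory on its maximal forward interval, and put $\mu=|\dot\eta|$. Since $\delta$ and $E$ are first integrals of $\alpha$,

$$
|\dot\delta|\le\mu/4,\qquad|\dot E|\le k\mu .
$$

Thus (10) holds. The second inequality of Lemma 3(a), together with $5k\delta\le\frac14$, gives $\mu\le4k\delta N$. The first inequality and (11) then give

$$
\dot W+|\dot E|\le-\frac N{2k}+56k^2\delta N\le-\frac N{4k}. \tag{14}
$$

Hence $W+E$ does not increase, and $\xi$ stays in a compact set. So $k$ and $1/\delta$ are bounded, and $N$ and $\mu$ are integrable. By Lemma 3(b), $z$ is bounded and the trajectory exists for all $t\ge0$. The same lemma and (14) show that $W$ decays exponentially. So do $z$, $\eta$ and $\dot\eta$.

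*Step 4: convergence to one trajectory.* Put

$$
\theta(t)=\int_0^t\frac{dl}{T(\xi(l))},\qquad\bar\xi(t)=\Theta_{-\theta(t)}(\xi(t)).
$$

By (13), $\dot{\bar\xi}=-D\Theta_{-\theta}(\xi)(\dot\eta,0)$. The matrix $D\Theta_{-\theta}(\xi)$ is bounded, by periodicity and compactness. Hence $\bar\xi$ converges exponentially to some $\bar\xi_\infty$.

Since $T(\xi)=T(\bar\xi)$, the difference $\theta(t)-t/T(\bar\xi_\infty)$ converges exponentially to some $\theta_\infty$. With $\xi_\infty:=\Theta_{\theta_\infty}(\bar\xi_\infty)$, we obtain $\xi(t)-\varphi_t\xi_\infty\to0$ exponentially. Equation (12) completes the proof. $\square$

**Remark 2.** The limit is a nonconstant periodic motion for almost every initial state. By (8), the only possible equilibrium of the target is $\xi=0$. A trajectory converging exponentially to $\pi(0)$ lies on its strong stable manifold. That manifold has dimension at most $2n$, because the $2n$ eigenvalues tangent to $\pi(\Xi)$ lie on the imaginary axis.

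**Remark 3.** Proposition 2 verifies Assumptions A1–A4 of [1] on all of $\mathcal X$, with the implicit description $\phi(X)=(x-\pi_x(q,v),\,P-\pi_P(q,v))$. Whereas [1, Lemma 2] asks for fast convergence to the manifold, boundedness here comes from low gain.

### 2.3 Prescribing the motion of the cart

**Proposition 3.** Assume B1, B2 and that $A$ is concave. Let $n=1$, let $\Omega=-\Omega$, and let $M$ and $V$ be even. For any $\omega>0$, let $\pi$ be the solution of (3) for

$$
\dot\xi_1=\xi_2,\qquad\dot\xi_2=-\omega^2\xi_1,\qquad \pi_x=\xi_1,\qquad\xi\in\mathbb R^2 .
$$

Then there is a smooth static feedback on $\mathcal X$ with the three properties listed in Proposition 2. In particular, sinusoidal cart motions of frequency $\omega$ and every amplitude occur in closed loop, and from every upright state the cart converges exponentially to one of them, possibly of zero amplitude.

*Proof.* We show that $\Gamma:=(\pi_q,\pi_v):\mathbb R^2\to\Omega\times\mathbb R$ is a proper local diffeomorphism. It is then a diffeomorphism, because $\Omega\times\mathbb R$ is simply connected. It carries the target to an undamped system of the form (7), and Proposition 2 applies to $\pi\circ\Gamma^{-1}$.

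Let $T=2\pi/\omega$. The first equation in (1) is invariant under time reversal and under $(q,u)\mapsto(-q,-u)$. By uniqueness, the response to a sinusoid $u$ satisfies $q(t+T/2)=-q(t)$ and is odd about each zero of $u$.

*Local invertibility.* Suppose that $D\Gamma(\xi)$ annihilates a nonzero vector. Differentiating the response in that direction gives $\mathcal Jw=\tilde u$, where $\tilde u$ is a nonzero sinusoid, and $w=\dot w=0$ at $t=0$ and $t=T/2$. Therefore

$$
\int_0^{T/2}\psi\,\tilde u\,dt=0\quad\text{whenever }\mathcal J\psi=0 .
$$

Let $t_0\in[0,T/2)$ be the zero of $\tilde u$, and choose $\psi(t_0)=0$, $\dot\psi(t_0)=1$. The function $\psi$ has no second zero, since $\mathcal Q(\psi)$ would vanish between two zeros although $D^2L>0$. So $\psi\tilde u$ has a strict constant sign on $(0,T/2)\setminus\{t_0\}$, a contradiction.

*Properness.* We first show that $qu\ge0$ at all times. Otherwise there is an interval on which $qu<0$, with $q=0$ at both ends. Inequality (5), applied to $q$ and the equilibrium, makes $qp$ strictly increasing on that interval, which is impossible.

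Suppose that $|\xi^j|\to\infty$ while $\Gamma(\xi^j)$ stays in a compact set. Each input $u_j$ keeps one sign on $[0,T/4]$ or on $[-T/4,0]$. Using the symmetries and passing to a subsequence, we may assume that $u_j\ge0$ and $q_j\ge0$ on $[0,T/4]$, and that $(q_j(0),p_j(0))\to(q^0,p^0)$.

Let $H=\frac12Ap^2+V$, so that $\dot H=-u\dot q$. Fix $\bar q\in\Omega$ with $\bar q>q^0$. Choose $R>|p^0|$ so large that

$$
q\in[0,\bar q],\quad H(q,p)\ge\min_{[0,\bar q]}H(\cdot,R)\quad\Longrightarrow\quad|A(q)p|>8\bar q/T .
$$

In the rectangle $[0,\bar q]\times[-R,R]$ we have $\dot q_j\le C$ and $\dot p_j\le C-u_j$, with $C$ independent of $j$. So there is $t'\in(0,T/8)$ such that, for large $j$, the solution cannot leave the rectangle through $q=\bar q$ or $p=R$ before $t'$. Since $\int_0^{t'}u_j\,dt\to\infty$, it reaches $p=-R$ before $t'$.

From then on, while $p_j<0$ and $t\le T/4$, the position decreases and $H$ does not. Hence $\dot q_j<-8\bar q/T$ up to time $T/4$. This forces $q_j(T/4)<0$, a contradiction. $\square$

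For general cart motions and any $n$, we use a time-varying feedback.

**Proposition 4.** Assume B1, B2 and that $A$ is concave. Let $r\in C^2(\mathbb R,\mathbb R^n)$ have bounded acceleration, and let $q_*$ be the response to $\ddot r$. There is a feedback, continuous in $t$ and smooth in $X$, under which every trajectory starting in $\mathcal X$ remains there and

$$
(q-q_*,\ \dot q-\dot q_*,\ x-r,\ \dot x-\dot r)\to0\quad\text{exponentially}.
$$

*Proof.* Put $z_1=x-r$, $z_2=P-\dot r-M(q_*)\dot q_*$, and

$$
e=[\nabla^2V(q_*)]^{-1}\big(\nabla V(q)-\nabla V(q_*)\big).
$$

By Lemmas 1 and 2, bounded $(e,\dot e)$ confines $(q,v)$ to a compact subset of $\Omega\times\mathbb R^n$. Moreover, uniformly in $t$,

$$
(q-q_*,\,v-\dot q_*)=(e,\dot e)+O(|(e,\dot e)|^2)\quad\text{for }|(e,\dot e)|\le1. \tag{15}
$$

Choose $u$ so that $\ddot e+2\dot e+e=\eta$, with $\eta$ given by (9) and $\delta$ a small constant. This is possible because $\dot v$ enters $\ddot e$ through an invertible matrix. Since $|\eta|\le\delta$, the pair $(e,\dot e)$ is bounded and the trajectory exists for all future time. After a finite time, $|e|,|\dot e|\le2\delta$.

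Let $d=(e-\eta,\dot e)$. From that time on, (2) and (15) give (10) with $K=L_{qq}(q_*,\dot q_*)$, $\mu=|d|$, and a constant $k$ independent of $\delta$ and of the initial state. Also $\dot d=Fd-(\dot\eta,0)$ with $F$ a fixed Hurwitz matrix. So there are a norm $\|\cdot\|$ and a constant $C$ such that $\frac d{dt}\|d\|\le-|d|+C|\dot\eta|$ almost everywhere.

For small $\delta$, Lemma 3(a) yields

$$
\frac d{dt}\big(W+15k\|d\|\big)\le-\frac N{2k}-2k|d|+15Ck^2\delta(2N+5|d|)\le-\frac N{4k}-k|d| .
$$

Lemma 3(b) now applies and shows that $W+15k\|d\|$ decays exponentially. So do $z$, $e$ and $\dot e$. $\square$

**Remark 4.** The response $q_*$ depends on the future of $r$. If $r$ is generated by an undamped target, then $q_*=\pi_q(\xi)$, and the controller is an autonomous dynamic feedback containing a copy of the target.

## 3 Examples

### 3.1 Planar and spherical pendulum on a cart

Let $(q,h)$ be the unit vector along the rod, with height $h=\sqrt{1-|q|^2}$ and $\Omega=\{|q|<1\}\subset\mathbb R^n$. The case $n=2$ is the spherical pendulum. The case $n=1$ is the cart-pendulum of [1], with $q=\sin x_1$, $x=a_2x_2$ and $g=a_1$. We have

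$$
M=I+\frac{qq^\top}{h^2},\qquad A=I-qq^\top,\qquad V=gh .
$$

Thus B1 holds, and $p^\top Ap=|p|^2-(q^\top p)^2$ is concave in $q$. Newton's law gives

$$
\ddot h=-(|\dot q|^2+\dot h^2)h+h\,u^\top q-g|q|^2. \tag{16}
$$

This is negative when $g|q|>Uh$, so B2 holds with $\rho=1/h$.

Propositions 1, 2 and 4 therefore apply to both pendula, and Proposition 3 applies to the planar one. For an instance of Proposition 2, take the target

$$
\frac{d^2}{dt^2}\Big(\frac qh\Big)=-\omega^2\,\frac qh .
$$

Its solutions change sign after half a period and $L_q$ is odd in $(q,v)$, so (8) holds. For $n=2$ this gives a static design with two passive degrees of freedom, valid on the whole upper hemisphere and for all initial velocities.

The designs of [1] stop at the horizontal. For undamped families around the upright equilibrium, this cannot be avoided. Allow the rod to move on the whole circle or sphere, where (16) remains valid. Let $\pi$ solve the FBI equation for an undamped target on a connected $\Xi$, and suppose that it maps an equilibrium of the target to the upright position.

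The function $\xi\mapsto\min_th(\pi(\varphi_t\xi))$ is continuous and is positive at that equilibrium. It never vanishes, because (16) gives $\ddot h=-g<0$ wherever $h=0$. It is therefore positive everywhere. So every such immersion is one of those given by Proposition 1, and is determined by its cart component.

### 3.2 Bead on an elliptic hill

Let a bead slide on the curve $h=b\sqrt{1-q^2}$, $b>0$, fixed to the cart. Then $V=gh$, and B1 and B2 hold for every $b$. Here

$$
A=1-\frac{b^2q^2}{1+(b^2-1)q^2},\qquad A''=-2b^2\,\frac{1-3(b^2-1)q^2}{[1+(b^2-1)q^2]^3}.
$$

Thus $A$ is concave on $(-1,1)$ exactly when $b\le2/\sqrt3$. Up to this height, all the designs above are available. For every taller hill, some periodic cart motion has two upright responses, and some undamped target with a smooth cart output admits no $C^1$ upright solution of the FBI equation.

## 4 Concluding Remarks

For systems satisfying B1 and B2, concavity of the inverse inertia matrix decides whether the immersion equation can be solved for all undamped targets and cart outputs. The same condition gives attractivity and boundedness on the entire upright region. The feedback is static for admissible targets on the passive coordinates, and for a harmonic cart in the symmetric case $n=1$.

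For other cart targets we have obtained only a dynamic feedback, and we do not know whether a global static one always exists. Input bounds, friction, and systems with more passive coordinates than inputs are not covered. The gains in (11) are chosen for the proof and are conservative.

## Appendix A. Proof of Lemma 1

Fix a constant $u$ with $|u|\le U$ and a level $c\ge\rho_U$ with $c>\min\rho$. Applying B2 at $\dot q=0$ gives $\nabla\rho^\top A(\nabla V+u)<0$ on $\{\rho=c\}$. On that set, the direction $A(\nabla V+u)$ decreases $\rho$ and increases $V+u^\top q$. The maximum of $V+u^\top q$ on $\{\rho\le c\}$ is therefore interior, and $\nabla V=-u$ there. Hence $\nabla V$ is onto. By B1 it is an injective local diffeomorphism.

Now let $u$ be $T$-periodic. Choose a smooth nondecreasing $\Psi$ that vanishes on $(-\infty,\rho_U]$ and satisfies

$$
\Psi(\rho)\ge\rho+\nabla\rho^\top A\nabla\rho\quad\text{wherever }\rho\ge\rho_U+1 .
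$$

The function $V$ is bounded above, $\Omega$ is bounded, and $|\dot\rho|\le\nabla\rho^\top A\nabla\rho+\frac14\dot q^\top M\dot q$. Hence

$$
L-u^\top q+\Psi(\rho)\ge\tfrac14\dot q^\top M\dot q+\rho+|\dot\rho|-C .
$$

Minimize the integral of the left side over $T$-periodic $H^1$ curves in $\Omega$. By this bound, a minimizing sequence stays in a compact subset of $\Omega$ and is bounded in $H^1$. Weak lower semicontinuity gives a minimizer. It is a $C^2$ solution of (1) with $u$ replaced by $u-\Psi'(\rho)\nabla\rho$.

The extra force adds $\Psi'\,\nabla\rho^\top A\nabla\rho\ge0$ to $\ddot\rho$. If the maximum of $\rho$ along the minimizer were at least $\rho_U$, B2 would give $\ddot\rho>0$ at that maximum, which is impossible. So $\rho<\rho_U$, and the penalty vanishes near the curve. The curve is therefore a response and a local minimizer of $\int(L-u^\top q)\,dt$, which gives $\mathcal Q\ge0$. $\square$

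## Appendix B. Proof of Lemma 2

Write $A_i=A(q_i)$ and $m=\Delta q^\top\Delta p$. Hamilton's equations give

$$
\begin{aligned}
\dot m={}&(A_1p_1-A_2p_2)^\top\Delta p-\tfrac12p_1^\top DA(q_1)[\Delta q]p_1+\tfrac12p_2^\top DA(q_2)[\Delta q]p_2\\
&-\Delta q^\top\Delta(\nabla V)-\Delta q^\top\Delta u .
\end{aligned}
$$

By concavity, $-DA(q_1)[\Delta q]\ge A_2-A_1$ and $DA(q_2)[\Delta q]\ge A_1-A_2$. Substituting these bounds gives (5). By B1, the term $-\Delta q^\top\Delta(\nabla V)$ is positive unless $\Delta q=0$.

*A priori bound.* Let $\ell$ be the diameter of $\Omega$. Compare a response to $u$ with the equilibrium, so that $m=q^\top p$. With $2a$ the least eigenvalue of $A(0)$,

$$
\dot m\ge a|p|^2-\ell U\ge a m^2/\ell^2-\ell U .
$$

If $m^2>\ell^3U/a$ at some time, then $m$ escapes to infinity in finite forward or backward time. So $m^2\le\ell^3U/a$ always, and $\int_t^{t+1}|p|^2$ is bounded in terms of $U$. If also $\rho\le\rho_U$, then $|\dot p|\le C(1+|p|^2)$. It follows that $|p|$ is bounded in terms of $U$.

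*Existence.* Choose continuous periodic inputs bounded by $U$ that agree with $u$ on $[-j,j]$. By Lemma 1 and the bound above, they have responses with $(q,p)$ in a fixed compact set. The Arzelà–Ascoli theorem gives a response to $u$ in that set.

*Uniqueness.* Let $q_1$ be this response and $q_2$ any other. Since $A(q_1)$ is uniformly positive definite, (5) gives, for some $a'>0$,

$$
\dot m\ge a'|\Delta p|^2\ge a'm^2/\ell^2 .
$$

As $m$ is finite on all of $\mathbb R$, it vanishes identically. Then (5) forces $\Delta q=0$. $\square$

## Appendix C. Proof of Lemma 3

We have $|\eta|\le\delta$, $|y|\le1$ and $|\dot z_2|\le k(2|\eta|+\mu)$. Since $\langle s\rangle\le2\langle z_2\rangle$, we also have $|s|/\langle z_2\rangle\le2|\eta|/\delta$. Finally, $D\sigma$ has norm at most $1$, and $D\sigma(z_1)y=\langle z_1\rangle^{-3}y$ because $y$ is parallel to $z_1$.

Differentiate (9), writing $\dot z_1=s-y+(\dot z_1-z_2)$. This gives

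$$
\dot y=-\beta y+\varepsilon_1,\qquad \dot s=K\eta-\beta y+\varepsilon_1+\varepsilon_2,
$$

where

$$
\begin{aligned}
|\varepsilon_1|&\le\delta^2\Big(\frac{2|\eta|}\delta+3k|\eta|+2k\mu\Big)+2\delta|\dot\delta|\le5k\delta|\eta|+4k\mu,\\
|\varepsilon_2|&\le k\delta|\eta|+k\mu .
\end{aligned}
$$

Since $s^\top K\eta\le-|s||\eta|/k$, almost everywhere

$$
\frac d{dt}|s|\le-\frac{|\eta|}k+\beta|y|+|\varepsilon_1|+|\varepsilon_2|,\qquad \frac d{dt}|y|\le-\beta|y|+|\varepsilon_1| .
$$

These inequalities also hold at points of differentiability where $s$ or $y$ vanishes, since the corresponding derivative is then zero. Therefore

$$
\dot W\le-\Big(\frac1k-16k\delta\Big)|\eta|-\beta|y|+13k\mu\le-\frac N{2k}+13k\mu .
$$

The same formulas give $|\dot s|\le2kN+5k\mu$. Since $|\dot\eta|\le|\dot\delta|+\delta|\dot s|$, part (a) follows.

For (b), boundedness of $W$ bounds $s$ and $z_2$, so $|s|\le C|\eta|$. Since $z_1^\top y\ge0$,

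$$
\frac d{dt}|z_1|\le|s|+k(|\eta|+\mu),
$$

and the right side is integrable. Thus $z_1$ is bounded. Consequently $\beta$ is bounded away from zero and $|z_1|\le C|y|$. Together with $|z_2|\le W$, $|\eta|\le|s|$ and $\beta\le1$, this gives the stated inequalities. $\square$
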